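\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prpstn}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{dfntn}{Definition}
\newtheorem{rmrk}{Remark}
\newtheorem{xmpl}{Example}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Singular control and optimal stopping with state-dependent costs for order-preserving jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted one-sided singular control of a real jump diffusion with Lipschitz coefficients whose jumps, of either sign, preserve the order of states. The running cost and the marginal cost of control are continuous and satisfy growth and integrability conditions. We write the cost of every reflecting barrier in terms of one index evaluated at the running supremum. This yields necessary and sufficient conditions for a barrier to be optimal, and shows that a unimodal index suffices. Our main result concerns continuously differentiable coefficients and running cost, under further discounting and integrability conditions. Unless immediate stopping is optimal everywhere, the derivative of the value function equals the value of the associated stopping problem if and only if that problem is solved by a threshold rule. This extends a theorem of Mordecki, Muler and Oli\'u beyond L\'evy processes and replaces its shape assumption by an exact criterion. For L\'evy and Ornstein--Uhlenbeck processes with exponential moments, we also determine the marginal costs of polynomial growth that lead to a barrier for all convex running costs satisfying a growth and a sign condition. They are the convex non-increasing ones.
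\end{abstract}

\section{Introduction}

In models of inventory, harvesting and emission control, a random state is pushed down at a price that often depends on the state itself. Two questions recur: whether it is optimal to reflect the state at a barrier, and whether the derivative of the value function $V$ is the value $v$ of an optimal stopping problem (OSP). When the state can jump in both directions, neither ordinary differential equations nor scale functions are available to answer them.

For L\'evy processes, a convex running cost $f$ and a constant marginal cost $c$, barriers were shown to be optimal by Noba and Yamazaki \cite{NY}; see also Sexton \cite{Sex}. Mordecki, Muler and Oli\'u \cite{MMO} allow $c$ to depend on the state. Let $\cL$ be the generator, $\delta$ the discount rate, and $I$ the infimum of the process started at zero, up to an independent exponential time of rate $\delta$. They set
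\begin{equation}\label{eq:Q}
Q(x)=\E(f'-r)(x+I),\qquad r=(\delta-\cL)c.
\end{equation}
Besides smoothness and exponential moments, they assume that $Q\le0$ to the left of a root $x^*$, and that $Q$ is positive and non-decreasing to its right. Their main theorem states that $x^*$ is the optimal barrier and the optimal stopping threshold, and that $V'=v$.

We improve this theorem in two ways. The L\'evy process is replaced by a jump diffusion with Lipschitz coefficients and order-preserving jumps, for which the classical Wiener--Hopf factorization is not available. The condition on $Q$ is replaced by conditions that are necessary as well as sufficient.

Our first result, Theorem \ref{T:barrier}, concerns continuous costs satisfying growth and integrability conditions. It uses an index $\gamma(b)$: the cost of starting at $b$ and reflecting there, minus a primitive of $c$ at $b$. The index determines the cost of every barrier from every state, and it decides whether a barrier is optimal. It is enough that $\gamma$ decrease and then increase. For a L\'evy process and regular costs we have $\delta\gamma'=Q$, so a single change of sign of $Q$ suffices.

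Our main result is Theorem \ref{T:link}. It requires $C^1$ coefficients and running cost, a drift whose slope stays uniformly below $\delta$, and integrability of the stopping payoff. Apart from the degenerate case $v\equiv c$, it shows that $V'=v$ holds exactly when the OSP is solved by a threshold, possibly infinite, and it expresses this through $\gamma$. In particular, the identity $V'=v$ forces a barrier to be optimal. The converse is false, even for Brownian motion. Finally, for L\'evy and Ornstein--Uhlenbeck processes with exponential moments, Theorem \ref{T:convex} gives a shape condition on the costs that does not involve the jumps, and shows that the condition on $c$ is sharp among functions of polynomial growth. We do not describe the optimal control when no barrier is optimal.

The identity $V'=v$ was established for Brownian motion and convex costs in \cite{KS}, and extended to diffusions in \cite{BK,BR} and to jump diffusions without upward jumps in \cite{AR}. It is known to fail in some diffusion problems \cite{DFM,Mat}. Saarinen \cite{Saa} recently found necessary and sufficient conditions for the optimality of a barrier for diffusions with unit marginal reward. His setting includes absorbing boundaries, which we do not treat.

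Several ideas used below have earlier sources. Expected suprema serve to solve stopping and impulse control problems for Markov processes in \cite{CST,CS}, where the main theorems start from a given representing function. For singular control of diffusions they appear in \cite{AM}. Our Proposition \ref{P:factor} shows that in the present setting the index is always a representing function. It is an identity of the type proved in \cite{FLB} for reflected L\'evy processes and queueing models, and the index is akin to the restart form of the Gittins index \cite{KV}.

Section 2 contains the setting and the three theorems, and Section 3 their proofs. In Section 4 we recover the theorem of \cite{MMO}, exhibit an optimal barrier for which $V'\ne v$, and treat pollution abatement with mean reversion.

\section{Main results}

\subsection{Preliminaries}

Let $W$ be a Brownian motion and $N$ an independent Poisson random measure with $\sigma$-finite intensity $dt\,\Pi(dz)$. Let $\tilde N$ be the compensated measure and $\mathbf F$ the augmented natural filtration. A \emph{control} is an adapted, right-continuous, non-decreasing process $D$ with $D_{0-}=0$. The state started at $x$ and controlled by $D$ solves
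\begin{equation}\label{eq:state}
Y_t=x+\int_0^t\mu(Y_s)\,ds+\int_0^t\sigma(Y_s)\,dW_s
+\int_0^t\!\!\int\eta(Y_{s-},z)\,\tilde N(ds,dz)-D_t .
\end{equation}

\begin{assumption}\label{A:process}
The functions $\mu$ and $\sigma$ are Lipschitz. The function $\eta$ is measurable and
\[
\int\eta(0,z)^2\wedge|\eta(0,z)|\,\Pi(dz)<\infty,\qquad
|\eta(x,z)-\eta(y,z)|\le\rho(z)|x-y|
\]
for some $\rho\in L^2(\Pi)$. For each $z$, the map $x\mapsto x+\eta(x,z)$ is non-decreasing.
\end{assumption}

L\'evy processes with finite mean correspond to constant $\mu,\sigma$ and $\eta(x,z)=z$. By Picard iteration and localization, \eqref{eq:state} has a unique strong solution. We write $X^x$ for the solution with $D=0$. Its generator is
\[
\cL h=\mu h'+\tfrac12\sigma^2h''+\int\bigl(h(\cdot+\eta)-h-\eta h'\bigr)\,d\Pi .
\]

\begin{dfntn}[Reflecting controls]
For $b\in\xR$, let $(X^{x,b},D^{x,b})$ be the solution $(Y,D)$ of \eqref{eq:state} such that $Y\le b$ and $dD$ is carried by $\{t:Y_t=b\}$. Put $X^{x,\infty}=X^x$ and $D^{x,\infty}=0$.
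\end{dfntn}

Equivalently, $D_t=\sup_{s\le t}(Y_s+D_s-b)^+$. This functional is Lipschitz for the uniform norm, so the same iteration gives existence, uniqueness and the strong Markov property. We omit the superscript $x$ when it is clear, and write $D^b$ for the reflecting control.

Fix $\delta>0$ and an independent exponential time $e_\delta$ of rate $\delta$. Define
\[
\tau_b^x=\inf\{t\ge0:X^x_t>b\},\qquad S^x=\sup_{t\le e_\delta}X^x_t,\qquad
P_th(x)=e^{-\delta t}\E h(X^x_t),
\]
and $Rh=\int_0^\infty P_th\,dt$. Discounted quantities evaluated at an infinite time are zero. Thus $\p(S^x>b)=\E e^{-\delta\tau^x_b}$.

A finite Borel function $h\ge0$ is \emph{supermedian} if $P_th\le h$ for all $t$. As in \cite{CST}, we use the following fact:
\begin{equation}\label{eq:sup}
\text{if $h\ge0$ is non-decreasing, then $x\mapsto\E h(S^x)$ is supermedian when finite.}
\end{equation}
Indeed, $P_t$ maps this function to $\E[h(\sup_{t\le s\le e_\delta}X^x_s);\,e_\delta>t]$.

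Let $f$ be the running cost, $c$ the marginal cost, and $C$ a primitive of $c$. As in \cite{MMO}, the cost of a control is
\[
\int e^{-\delta t}c(Y_t)\circ dD_t:=\int_0^\infty e^{-\delta t}c(Y_t)\,dD^c_t
+\sum_{t\ge0}e^{-\delta t}\bigl(C(Y_t+\Delta D_t)-C(Y_t)\bigr),
\]
where $D^c$ is the continuous part of $D$.

\begin{dfntn}[Admissible controls]
A control is \emph{admissible} if the integral and the sum above, and also $\int_0^\infty e^{-\delta t}f(Y_t)\,dt$, have finite expectation when their terms are replaced by absolute values.
\end{dfntn}

\begin{assumption}\label{A:costs}
The functions $f$ and $c$ are continuous, and:
\begin{itemize}
\item[\rm(i)] On some negative half-line, $f$ is bounded above or non-increasing.
\item[\rm(ii)] $|f|\le\Lambda$ for a function $\Lambda$ that is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, and for all $x\in\xR$ and $b\in(-\infty,\infty]$,
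\[
\E\Bigl[\int_0^\infty e^{-\delta t}\Lambda(X^{x,b}_t)\,dt
+\int e^{-\delta t}|c|(X^{x,b}_t)\circ dD^b_t+\int_x^{S^x}|c(y)|\,dy\Bigr]<\infty .
\]
\end{itemize}
\end{assumption}

Part (i) is also assumed in \cite{MMO}. The letter $K$ denotes constants that may change from line to line. For $y_1\le y\le y_2$, Assumption \ref{A:costs} gives
\begin{equation}\label{eq:sandwich}
|f(y)|\le\Lambda(y_1)+\Lambda(y_2),\qquad f(y)\le K+|f(y_1)|+\Lambda(y_2).
\end{equation}

The OSP is discounted with the derivative of the flow. For coefficients that are $C^1$ in the state, let $M^x$ solve $M^x_0=1$ and
\[
dM^x_t=M^x_{t-}\Bigl((\mu'(X^x_t)-\delta)\,dt+\sigma'(X^x_t)\,dW_t+\int\eta'(X^x_{t-},z)\,\tilde N(dt,dz)\Bigr).
\]
For a L\'evy process, $M^x_t=e^{-\delta t}$. The next assumption is needed only for the OSP.

\begin{assumption}\label{A:stop}
The functions $\mu$, $\sigma$, $\eta(\cdot,z)$ and $f$ are $C^1$, and $\bar\mu:=\sup\mu'<\delta$. Put $F^x=M^xf'(X^x)$ and $G^x=M^xc(X^x)$. Then $G^x_t\to0$ almost surely as $t\to\infty$. Moreover $(F^x,G^x)$ has finite norm, and depends continuously on $x$, for the norm $\E[\int_0^\infty|F_t|\,dt+\sup_t|G_t|]$.
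\end{assumption}

Since $\eta'\ge-1$, the process $M^x$ is a non-negative supermartingale with $\E M^x_t\le e^{-(\delta-\bar\mu)t}$. Its supremum over a bounded time interval is square integrable. Lemma \ref{L:OU} below shows that the hypotheses of \cite{MMO} imply Assumptions \ref{A:process}--\ref{A:stop}.

\subsection{The control problem and main results}

\begin{dfntn}
For an admissible control $D$, let
\[
J(x,D)=\E\Bigl[\int_0^\infty e^{-\delta t}f(Y_t)\,dt+\int e^{-\delta t}c(Y_t)\circ dD_t\Bigr].
\]
Put $V(x)=\inf_DJ(x,D)$ and $V_b(x)=J(x,D^b)$, so that $V_\infty=Rf$. The \emph{index} is
\[
\gamma(b)=V_b(b)-C(b),\qquad b\in\xR.
\]
For $b\in(-\infty,\infty]$ and $t<\infty$, set
\[
U_b(x)=\E\gamma(S^x\wedge b),\qquad \Psi_b=U_\infty-U_b,\qquad
w^b_t=\Psi_b-P_t\Psi_b,\qquad w^b_\infty=\Psi_b .
\]
\end{dfntn}

These functions are finite by Proposition \ref{P:factor} and Lemma \ref{L:index}. From now on, \emph{optimal} means optimal for every initial state.

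\begin{thrm}\label{T:barrier}
Let Assumptions \ref{A:process} and \ref{A:costs} hold, and let $b\in(-\infty,\infty]$.
\begin{itemize}
\item[\rm(i)] $V_b=C+U_b$.
\item[\rm(ii)] $D^b$ is optimal if and only if
\begin{equation}\tag{B}\label{eq:B}
U_b\text{ is non-increasing and }w^b_t\ge0\text{ for every }t\in(0,\infty].
\end{equation}
A finite optimal barrier is a global minimizer of $\gamma$.
\item[\rm(iii)] If $b\in\xR$ and $\gamma$ is non-increasing on $(-\infty,b]$ and non-decreasing on $[b,\infty)$, then $D^b$ is optimal.
\end{itemize}
\end{thrm}

Condition \eqref{eq:B} is an integrated form of the Hamilton--Jacobi--Bellman inequalities and requires no smoothness. The associated OSP is
\[
v(x)=\inf_\tau j(x,\tau),\qquad
j(x,\tau)=\E\Bigl[\int_0^\tau M^x_tf'(X^x_t)\,dt+M^x_\tau c(X^x_\tau)\Bigr],
\]
where $\tau$ ranges over the stopping times with values in $[0,\infty]$. For a L\'evy process this is the OSP of \cite{MMO}.

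\begin{thrm}\label{T:link}
Let Assumptions \ref{A:process}--\ref{A:stop} hold.
\begin{itemize}
\item[\rm(i)] For $b\in(-\infty,\infty]$, the rule $\tau_b$ is optimal for the OSP if and only if
\begin{equation}\tag{S}\label{eq:S}
U_b\text{ is non-increasing and }w^b_t\text{ is non-decreasing for every }t\in(0,\infty].
\end{equation}
In that case $D^b$ is optimal, $V\in C^1(\xR)$ and $V'=v$. The rule $\inf\{t:X_t\ge b\}$ is then optimal too.
\item[\rm(ii)] Conversely, suppose that $V$ is finite, $V'=v$ on $\xR$, and $v\not\equiv c$. Then \eqref{eq:S} holds with $b=\sup\{x:v(x)<c(x)\}$.
\item[\rm(iii)] Suppose that the costs $(f,c)=(0,-1)$ also satisfy Assumptions \ref{A:costs} and \ref{A:stop}, and call their index $\gamma_0$. It is continuous and strictly increasing. If $b\in\xR$, and $\gamma$ is non-increasing on $(-\infty,b]$ and a non-decreasing convex function of $\gamma_0$ on $[b,\infty)$, then \eqref{eq:S} holds.
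\end{itemize}
\end{thrm}

For a L\'evy process $\gamma_0$ is affine, and parts (i) and (iii) give the main theorem of \cite{MMO}; see Example \ref{E:Levy}.

\begin{rmrk}\label{R:filtration}
Only the proof of Theorem \ref{T:link}(ii) uses that $\mathbf F$ is the natural filtration. The other results hold for any filtration satisfying the usual conditions with respect to which $(W,N)$ has independent increments.
\end{rmrk}

The last theorem concerns the model
\begin{equation}\label{eq:OU}
dX_t=-\kappa X_t\,dt+dL_t,\qquad \kappa\ge0,\qquad
\bar\phi:=\max_\pm\log\E e^{\pm\theta L_1}<\delta,
\end{equation}
where $L$ is a L\'evy process and $\theta>0$.

\begin{thrm}\label{T:convex}
\begin{itemize}
\item[\rm(i)] In the model \eqref{eq:OU}, let $f\in C^1$ be convex and let $c$ be convex and non-increasing, with $|f|+|c|\le K\cosh(\theta\,\cdot)$. Suppose that $f'-(\delta+\kappa)c$ takes both signs. Then there is $b\in\xR$ such that $D^b$ and $\tau_b$ are optimal, and $V'=v$.
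\item[\rm(ii)] Let $c$ be continuous, of polynomial growth, and not both convex and non-increasing. Then there are $\sigma>0$ and a convex polynomial $f$, with $f'-c$ taking both signs, such that for $L=\sigma W$, $\kappa=0$ and $\delta=1$ no control $D^b$ is optimal.
\end{itemize}
\end{thrm}

\section{Proofs of the main results}

\subsection{Factorization, verification and proof of Theorem \ref{T:barrier}}

Assumption \ref{A:process} is in force throughout.

\begin{lmm}\label{L:compare}
Let $Y,Y'$ start from $x,x'$ and be controlled by $D,D'$.
\begin{itemize}
\item[\rm(i)] Let $x\le x'$. If $D-D'$ is non-decreasing, or if $dD'$ is carried by $\{t:Y_t\le Y'_t\}$, then $Y\le Y'$. In particular $X^{x,b}$ is non-decreasing in $(x,b)$, and a control that never leaves the state below $b$ when it acts satisfies $X^{x,b}\le Y\le X^x$.
\item[\rm(ii)] For $T<\infty$ and $b,b'\in\xR$,
\begin{gather*}
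\E\sup_{t\le T}|Y_t+D_t-Y'_t-D'_t|^2\le K_T\Bigl(|x-x'|^2+\E\int_0^T|D_t-D'_t|^2dt\Bigr),\\
\E\sup_{t\le T}|X^{x,b}_t-X^{x',b'}_t|^2\le K_T\bigl(|x-x'|^2+|b-b'|^2\bigr).
\end{gather*}
\item[\rm(iii)] For $y\le x$,
\[
0\le X^{x,b}_t-X^{y,b}_t\le(X^x_t-X^y_t)\ind_{\{t<\tau^y_b\}},
\]
with equality on the right when $t<\tau^x_b$.
\end{itemize}
\end{lmm}

\begin{proof}
(i) Let $Z=Y-Y'$ and apply the It\^o--Meyer formula to $(Z^+)^2$. Under either hypothesis the controls contribute a non-positive term. A jump of $N$ cannot take $Z$ from $(-\infty,0]$ to $(0,\infty)$, so the compensator of the jumps is at most $(Z^+)^2\int\rho^2d\Pi$ per unit time. The drift and diffusion terms are at most $K(Z^+)^2$. Localization and Gronwall's lemma give $Z^+=0$.

(ii) Apply Doob's inequality and Gronwall's lemma to the difference of the two equations. For the second bound, use also $D^b_t=\sup_{s\le t}(Y_s+D^b_s-b)^+$.

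(iii) Before $\tau^y_b$ we have $X^{y,b}=X^y$ and $X^{x,b}\le X^x$. At $\tau^y_b$ both reflected processes equal $b$, by (i). They coincide afterwards by uniqueness.
\end{proof}

\begin{lmm}\label{L:test}
Let $c\in C_c^\infty(\xR)$ and $g=(\cL-\delta)C$. Then $g$ is bounded and continuous, and every control satisfies
\begin{equation}\label{eq:ito}
\E\int e^{-\delta t}c(Y_t)\circ dD_t=C(x)+\E\int_0^\infty e^{-\delta t}g(Y_t)\,dt.
\end{equation}
If the coefficients are $C^1$ and $\bar\mu<\delta$, then $g'$ exists and is bounded and continuous, and for every stopping time $\tau$,
\begin{equation}\label{eq:ito2}
\E[M_\tau c(X_\tau)]=c(x)+\E\int_0^\tau M_tg'(X_t)\,dt.
\end{equation}
\end{lmm}

\begin{proof}
For $|x|\le m$ we have $|\eta(x,z)|\le\bar\eta:=|\eta(0,z)|+m\rho(z)$. The integrand in $\cL C$ is then bounded by $K(\bar\eta^2\wedge\bar\eta)$. In the $C^1$ case its derivative is
\[
\bigl(c(x+\eta)-c(x)-\eta c'(x)\bigr)+\eta'\bigl(c(x+\eta)-c(x)\bigr),
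\]
which is bounded by $K(\bar\eta^2\wedge\bar\eta)+K\rho(\bar\eta\wedge1)$. Both bounds are $\Pi$-integrable. This proves the regularity of $g$. For large $|x|$, only jumps that reach or cross the support of $c$ contribute. They belong to $\{\rho\ge1/2\}\cup\{|\eta(0,\cdot)|\ge1\}$, and $1+\rho$ is integrable on this set. Hence $g$ and $g'$ are bounded.

It suffices to prove \eqref{eq:ito} for $c\ge0$. Apply It\^o's formula to the bounded process $e^{-\delta t}C(Y_t)$, localize, and use bounded and monotone convergence. For \eqref{eq:ito2}, It\^o's formula shows that $M_tc(X_t)-\int_0^tM_sg'(X_s)\,ds$ is a local martingale. It is a martingale because $\sup_{s\le t}M_s\in L^2$. Stop it at $\tau\wedge t$ and let $t\to\infty$, using $\E M_t\le e^{-(\delta-\bar\mu)t}$.
\end{proof}

The next identity takes the place of the Wiener--Hopf factorization.

\begin{prpstn}\label{P:factor}
Let $f$ and $c$ be locally bounded Borel functions satisfying Assumption \ref{A:costs}(ii). For $x\in\xR$ and $b\in(-\infty,\infty]$, the variable $\gamma(S^x\wedge b)$ is integrable and
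\begin{equation}\label{eq:factor}
V_b(x)=C(x)+\E\gamma(S^x\wedge b).
\end{equation}
\end{prpstn}

\begin{proof}
For $x\ge b$ this is the definition of $\gamma$, so let $x<b$.

\emph{Step 1.} Suppose that $C=0$, that $f$ is $1$-Lipschitz with $|f|\le1$, and that $b<\infty$. Then $\gamma$ is bounded, and it is continuous by Lemma \ref{L:compare}(ii). Let $h=(b-x)/n$ and $b_k=x+kh$. Put $T_0=0$ and $T_k=\tau^x_{b_k}$ for $1\le k\le n$. Define $r_k(y)=V_{b_k}(y)-\gamma(b_k)$, which vanishes for $y\ge b_k$. The strong Markov property of $X^{y,b_k}$ at $\zeta=\tau^y_{b_k}$ gives
\[
\E\int_0^\zeta e^{-\delta t}f(X^y_t)\,dt=\gamma(b_k)(1-\E e^{-\delta\zeta})+r_k(y).
\]
Use this at time $T_{k-1}$ and sum over $k$:
\begin{multline}\label{eq:sum}
\E\int_0^{\tau_b}e^{-\delta t}f(X_t)\,dt
=\sum_{k=1}^n\gamma(b_k)\,\p(T_{k-1}\le e_\delta<T_k)\\
+\sum_{k=1}^n\E\bigl[e^{-\delta T_{k-1}}r_k(X_{T_{k-1}})\bigr].
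\end{multline}
On $\{T_{k-1}\le e_\delta<T_k\}$ we have $b_{k-1}\le S^x\le b_k$. Hence the first sum tends to $\E[\gamma(S^x);S^x\le b]$.

To bound the second sum, fix $\varepsilon,T>0$. We use $|f(y)-f(y')|\le\varepsilon+|y-y'|^2/\varepsilon$ up to time $T$, and the bound $2$ afterwards. Lemma \ref{L:compare}(ii) and (iii) give, for $y\ge b_{k-1}$,
\[
|r_k(y)|\le\E\int_0^\zeta e^{-\delta t}\bigl(\varepsilon+2\cdot\ind_{\{t>T\}}\bigr)dt+K_Th^2/\varepsilon .
\]
The intervals $[T_{k-1},T_k)$ are disjoint. So the second sum in \eqref{eq:sum} is at most $(\varepsilon+2e^{-\delta T})/\delta+K_Tnh^2/\varepsilon$ in absolute value. Let $n\to\infty$, and then $\varepsilon\to0$ and $T\to\infty$. The left side of \eqref{eq:sum} therefore equals $\E[\gamma(S^x);S^x\le b]$.

The cost incurred after $\tau_b$ is $\gamma(b)\p(S^x>b)$. Adding it gives \eqref{eq:factor}. The case $b=\infty$ follows by bounded convergence.

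\emph{Step 2.} Write \eqref{eq:factor} as
\begin{equation}\label{eq:positive}
V_b(x)+\E\int_x^{S^x\wedge b}c(y)\,dy=\E\bigl[V_a(a)|_{a=S^x\wedge b}\bigr].
\end{equation}
Each side is the sum of an integral of $f$ and an integral of $c$ against positive measures. By Step 1, the two finite measures acting on $f$ coincide. Apply this to $g=(\cL-\delta)C$ and use \eqref{eq:ito}. It follows that \eqref{eq:positive} holds, with finite sides, for $f=0$ and $c\in C_c^\infty$. So the two measures acting on $c$ coincide as well.

Thus \eqref{eq:positive} holds for all non-negative Borel costs. Its left side is finite for $(|f|,|c|)$, and the result follows by taking positive and negative parts.
\end{proof}

From now on Assumption \ref{A:costs} is also in force. Define the measure $\pi_{x,b}$ by $\int h\,d\pi_{x,b}=\E\int e^{-\delta t}h(X^{x,b}_t)\circ dD^b_t$.

\begin{lmm}\label{L:index}
The index $\gamma$ is continuous. For $b\in\xR$, the cost of $D^b$ computed with $(|f|,|c|)$ is dominated by a supermedian function, and so is $|\Psi_b|$. Moreover,
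\begin{equation}\label{eq:harm}
w^b_t(x)=\E\bigl[e^{-\delta\tau_b}\,w^b_{t-\tau_b}(X^x_{\tau_b});\ \tau_b\le t\bigr],\qquad t\in(0,\infty].
\end{equation}
\end{lmm}

\begin{proof}
Let $b$ vary in $[b_1,b_2]$. The running cost in $V_b(b)$ is continuous by Lemma \ref{L:compare}, \eqref{eq:sandwich} and dominated convergence. By \eqref{eq:ito}, $b\mapsto\pi_{b,b}$ is vaguely continuous. On $(b_2,\infty)$ this measure has density
\[
y\mapsto\E\sum_te^{-\delta t}\ind\{X^{b,b}_t+\Delta D^b_t>y\}.
\]
The state before intervention, $X^{b,b}_t+\Delta D^b_t$, is non-decreasing in $b$ because jumps preserve order. Hence $\pi_{b,b}\le\pi_{b_2,b_2}$ on $(b_2,\infty)$. This controls the tails uniformly, so $\int c\,d\pi_{b,b}$ is continuous.

By the strong Markov property at $\tau_b$, the cost of $D^b$ for $(|f|,|c|)$ is at most
\[
R|f|(x)+\E\int_b^{S^x\vee b}|c(y)|\,dy+K.
\]
This function is supermedian by \eqref{eq:sup}. Since $\Psi_b=Rf-V_b$, twice this function dominates $|\Psi_b|$.

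The controls $0$ and $D^b$ agree before $\tau_b$. Hence $\Psi_b(x)=\E[e^{-\delta\tau_b}\Psi_b(X_{\tau_b})]$, which is \eqref{eq:harm} for $t=\infty$. For finite $t$, this identity and the Markov property give
\[
P_t\Psi_b(x)=\E\bigl[e^{-\delta\tau_b}\Psi_b(X_{\tau_b});\tau_b>t\bigr]
+\E\bigl[e^{-\delta\tau_b}P_{t-\tau_b}\Psi_b(X_{\tau_b});\tau_b\le t\bigr].
\]
Subtracting this from $\Psi_b(x)$ proves \eqref{eq:harm}.
\end{proof}

\begin{prpstn}[Verification]\label{P:verify}
Let $u:\xR\to\xR$ be such that $u-C$ is non-increasing and $Rf-u$ is supermedian. Then $u\le V$.
\end{prpstn}

\begin{proof}
\emph{Step 1.} Call a control \emph{simple} if it acts only at finitely many deterministic times, and each intervention moves the state within a fixed compact interval. The hypotheses say that $u\le Rf$, that $u(y)\le C(y)-C(y')+u(y')$ for $y'\le y$, and that
\[
u(y)\le\E\Bigl[\int_0^te^{-\delta s}f(X^y_s)\,ds+e^{-\delta t}u(X^y_t)\Bigr].
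\]
Use the second inequality at the intervention times, the third between them, and the first after the last one. This gives $u(x)\le J(x,D)$ for every simple $D$. All terms are integrable, by induction on the intervention times, because $|u|$ is dominated by the locally bounded supermedian function $R|f|+(Rf-u)$.

\emph{Step 2.} Let $D$ be admissible, with state $Y$, and let $A=Y+D$. Put
\[
T_n=n\wedge\inf\{t:|A_t|\vee D_t>n\},\qquad
D^{(n)}_t=D_t\ind_{\{t<T_n\}}+D_{T_n-}\ind_{\{t\ge T_n\}}.
\]
Then $T_n\uparrow\infty$, and the state $Y^{(n)}$ under $D^{(n)}$ equals $Y$ before $T_n$. By Lemma \ref{L:compare}(i), $Y\vee X^{x,-2n}\le Y^{(n)}\le X^x$. In particular $D^{(n)}$ is admissible. The control costs converge by dominated convergence. For the running costs, use the second bound in \eqref{eq:sandwich} and Fatou's lemma. We obtain $\limsup_nJ(x,D^{(n)})\le J(x,D)$.

\emph{Step 3.} Fix $n$. Let $\tilde D^m_t$ be the value of $D$ at the last point of the grid $2^{-m}\mathbb Z_+$ in $[0,t]\cap[0,T_n)$, or zero if there is none. Then $\tilde D^m\le n$, and $\tilde D^m_t\to D^{(n)}_t$ for all but countably many $t$. Let $\tilde A^m$ be the sum of $\tilde D^m$ and its state. By Lemma \ref{L:compare}(ii), $\tilde A^m\to Y^{(n)}+D^{(n)}$ in probability, uniformly on bounded intervals.

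Cancel all interventions from the first grid time before $T_n$ at which $|\tilde A^m|>n+1$ onwards. The resulting control $\hat D^m$ differs from $\tilde D^m$ with probability tending to zero. It is simple, since it acts within $[-2n-1,n+1]$. Its state lies between $X^{x,-2n-1}$ and $X^x$. By \eqref{eq:sandwich}, its expected running cost converges to that of $D^{(n)}$.

For the control cost, a change of variables gives, for any bounded control,
\[
\int e^{-\delta t}c(Y_t)\circ dD_t=\int_0^{D_\infty}e^{-\delta\ell(y)}c(A_{\ell(y)}-y)\,dy,
\qquad \ell(y)=\inf\{t:D_t>y\}.
\]
For $y<D_{T_n-}$, the time $\ell(y)$ belonging to $\tilde D^m$ converges from the right to the one belonging to $D^{(n)}$. Since $A$ is right-continuous, the control cost of $\hat D^m$ converges in probability to that of $D^{(n)}$. It is bounded by $n\sup_{[-2n-1,n+1]}|c|$. Hence $J(x,\hat D^m)\to J(x,D^{(n)})$, and Steps 1 and 2 give $u(x)\le J(x,D)$.
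\end{proof}

\begin{proof}[Proof of Theorem \ref{T:barrier}]
Part (i) is Proposition \ref{P:factor}. If \eqref{eq:B} holds, Proposition \ref{P:verify} applies to $u=V_b$, so $D^b$ is optimal.

Conversely, let $D^b$ be optimal. Pushing from $x$ to $y<x$ and then reflecting costs $C(x)+U_b(y)$. Hence $U_b$ is non-increasing. Waiting until time $t\in(0,\infty]$ and then reflecting is admissible by Lemma \ref{L:index}, and costs $V_b+w^b_t$. Hence $w^b_t\ge0$. If $b$ is finite, then for every $a$,
\[
\gamma(a)=V_a(a)-C(a)\ge U_b(a)\ge U_b(a\vee b)=\gamma(b).
\]

In (iii), $\gamma(\cdot\wedge b)$ is non-increasing and $S^x$ is non-decreasing in $x$, so $U_b$ is non-increasing. The function $\gamma-\gamma(\cdot\wedge b)$ is non-negative and non-decreasing, so $\Psi_b$ is supermedian by \eqref{eq:sup}. Thus \eqref{eq:B} holds.
\end{proof}

\subsection{The associated OSP and proof of Theorem \ref{T:link}}

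Let Assumptions \ref{A:process}--\ref{A:stop} hold. Put
\[
v_b(x)=j(x,\tau^x_b),\qquad H=v_\infty,\qquad \psi_b=H-v_b,\qquad
\hat P_th(x)=\E[M^x_th(X^x_t)].
\]
By Assumption \ref{A:stop}, the functions $j(\cdot,\tau)$ are equicontinuous, so $v$ and $H$ are continuous. Also $j(x,\tau_n)\to j(x,\tau)$ whenever $\tau_n\downarrow\tau$. The strong Markov property gives
\begin{equation}\label{eq:gain}
H(x)-j(x,\tau)=\E[M_\tau(H-c)(X_\tau)].
\end{equation}

\begin{lmm}\label{L:derivative}
For $b\in(-\infty,\infty]$, the function $v_b$ is left-continuous, and for $x'<x$,
\begin{equation}\label{eq:Vb}
V_b(x)-V_b(x')=\int_{x'}^xv_b(y)\,dy .
\end{equation}
For every Borel function $h\ge0$,
\begin{equation}\label{eq:intertwine}
e^{-\delta t}\E\int_{X^{x'}_t}^{X^x_t}h(y)\,dy=\int_{x'}^x\hat P_th(y)\,dy .
\end{equation}
\end{lmm}

\begin{proof}
The quotient $(X^{x+\varepsilon}-X^x)/\varepsilon$ solves a linear equation. Its coefficients are bounded by the Lipschitz constants, with $\rho$ for the jump term, and converge in probability to $\mu',\sigma',\eta'$ along $X^x$. By Gronwall's lemma, at time $t$ the quotient converges in $L^2$ to $e^{\delta t}M^x_t$, and its mean is at most $e^{\bar\mu t}$. This proves \eqref{eq:intertwine} for continuous $h$ with compact support. Both sides are measures in $h$, so the general case follows.

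Let $\varepsilon\downarrow0$ along a sequence. Then $X^{x-\varepsilon}\uparrow X^x$ almost surely, uniformly on bounded intervals. Since passage is strict, $\tau^{x-\varepsilon}_b\downarrow\tau^x_b$. Together with equicontinuity, this shows that $v_b$ is left-continuous.

To prove \eqref{eq:Vb}, suppose first that $f'$ has compact support and $c\in C_c^\infty$. Let $g=f+(\cL-\delta)C$. By \eqref{eq:ito},
\[
V_b(x)-C(x)=\E\int_0^\infty e^{-\delta t}g(X^{x,b}_t)\,dt .
\]
This function is Lipschitz by Lemma \ref{L:compare}(iii), since $\bar\mu<\delta$. The same lemma and the two convergences above show that its left derivative is $\E\int_0^{\tau_b}M_tg'(X_t)\,dt$. By \eqref{eq:ito2}, this equals $v_b(x)-c(x)$.

For general costs, treat $(f,0)$ and $(0,c)$ separately. In the first case, both sides of \eqref{eq:Vb} integrate $f'$ against a positive measure. In the second, \eqref{eq:Vb} compares $\pi_{x,b}$ with the sum of $\pi_{x',b}$ and a positive measure. In both cases the measures agree on test functions, so they coincide. Assumptions \ref{A:costs} and \ref{A:stop} make $f'$ and $c$ integrable against them.
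\end{proof}

\begin{proof}[Proof of Theorem \ref{T:link}(i)]
By Lemma \ref{L:derivative}, $U_b$ is a primitive of $v_b-c$ and $\Psi_b$ is a primitive of $\psi_b$. If $\psi_b\ge0$, then $w^b_t$ is a primitive of $\psi_b-\hat P_t\psi_b$. So \eqref{eq:S} says that, for each $t$, the inequalities
\begin{equation}\label{eq:three}
v_b\le c,\qquad\psi_b\ge0,\qquad\hat P_t\psi_b\le\psi_b
\end{equation}
hold almost everywhere. They then hold everywhere. For the first two, use left-continuity. For the third, take $x_n\uparrow x$ at which it holds. Then $X^{x_n}_t\uparrow X^x_t$ and $M^{x_n}_t\to M^x_t$ in probability, so Fatou's lemma and left-continuity apply.

If $\tau_b$ is optimal, compare it with stopping at once, with never stopping, and with using $\tau_b$ only after time $t$. This gives \eqref{eq:three}.

Conversely, under \eqref{eq:three} the process $M_t\psi_b(X_t)$ is a non-negative supermartingale that dominates $M_t(H-c)(X_t)$. By \eqref{eq:gain}, $j(x,\tau)\ge v_b(x)$ for every $\tau$ with values in $2^{-m}\mathbb Z_+\cup\{\infty\}$. Approximating a general $\tau$ from above gives $v=v_b$.

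Next we show that \eqref{eq:S} implies \eqref{eq:B}. This is trivial for $b=\infty$, so let $b$ be finite. Let $m$ be the supremum over $t\in(0,\infty]$ of the negative part of $w^b_t(b)$. It is finite by Lemma \ref{L:index}. We have $X_{\tau_b}\ge b$, and each $w^b_t$ is non-decreasing. So \eqref{eq:harm} gives
\[
w^b_t(x)\ge-m\,\E e^{-\delta\tau^x_b}\qquad\text{for all $x$ and $t$.}
\]
Since $w^b_t(b)\ge w^b_t(b-1)$, it follows that $m\le m\,\E\exp(-\delta\tau^{b-1}_b)$. The last expectation is less than one. Hence $m=0$, and \eqref{eq:B} follows.

By Theorem \ref{T:barrier}, $V=V_b$. By \eqref{eq:Vb}, $V$ is a primitive of the continuous function $v$. Finally, $v=c$ on $(b,\infty)$, and hence on $[b,\infty)$. The strong Markov property at $\tau^*=\inf\{t:X_t\ge b\}\le\tau_b$ now gives $v_b(x)=j(x,\tau^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:link}(ii)]
Put $\Psi=Rf-V\ge0$ and $\psi=H-v\ge0$. By hypothesis and \eqref{eq:Vb}, $\Psi'=\psi$.

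\emph{Step 1: $w_t:=\Psi-P_t\Psi$ is non-negative and non-decreasing.} Divide $[-n,n)$ into finitely many intervals $[y_k,y_{k+1})$ on which $V-C$ varies by less than $\varepsilon$. Consider the following control. Wait until time $t$. If $X_t\in[y_k,y_{k+1})$, push to $y_k$ and apply an $\varepsilon$-optimal control for $y_k$ to the shifted noise. If $X_t\notin[-n,n)$, never act. Comparing its cost with $V(x)$ gives
\[
\Psi(x)\ge P_t(\Psi\ind_{[-n,n)})(x)-2\varepsilon .
\]
Hence $P_t\Psi\le\Psi$. By equicontinuity, a single stopping time is $\varepsilon$-optimal throughout each sufficiently short interval. The same concatenation therefore gives $\hat P_t\psi\le\psi$. By \eqref{eq:intertwine}, $w_t$ is a primitive of $\psi-\hat P_t\psi\ge0$.

\emph{Step 2: if $v(a)<c(a)$, then $\liminf_{t\downarrow0}w_t(a)/t=0$.} Suppose not. By Step 1, there are $\varepsilon,t_0>0$ such that $w_t\ge\varepsilon t$ on $[a,\infty)$ for $t\le t_0$. Choose $a'>a$ with $v<c$ on $[a,a']$, and a smooth function $\chi\ge0$, $\chi\not\equiv0$, supported in $[a,a']$.

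By Lemma \ref{L:test}, $(\delta-\cL)\chi$ is bounded, so $\chi-P_t\chi\le Kt$. Outside $[a,a']$ we have $\chi-P_t\chi\le0$. On $[a,a']$ we have $\Psi\ge\varepsilon t_0$. Hence, for small $\lambda>0$, the function $\Psi-\lambda\chi$ is non-negative and satisfies the supermedian inequality for $t\le t_0$, and therefore for all $t$. For small $\lambda$, the function $V+\lambda\chi-C$ is also non-increasing. Proposition \ref{P:verify} then gives $V+\lambda\chi\le V$, a contradiction.

\emph{Step 3: if $v(a)<c(a)$, then}
\begin{equation}\label{eq:wait}
\psi(x)\le\E[M^x_{\tau_a}\psi(X^x_{\tau_a})]\qquad\text{for almost every }x.
\end{equation}
The process $M\psi(X)$ is a right-continuous non-negative supermartingale. For every stopping time $\tau$, the definition of $v$ and the strong Markov property give
\begin{equation}\label{eq:tail}
\E[M_\tau\psi(X_\tau)]\le\E\Bigl[\int_\tau^\infty|F^x_t|\,dt+\sup_{t\ge\tau}|G^x_t|\Bigr].
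\end{equation}
By Assumption \ref{A:stop}, the right side tends to zero as $\tau\uparrow\infty$.

For $s>0$, let $k_s=(\psi-\hat P_s\psi)\ind_{(-\infty,a]}$. By Step 1, $k_s\ge0$ and $\int_\xR k_s\le w_s(a)$. Let $\zeta$ be the first point of $s\mathbb Z_+$ that is not smaller than $\tau_a$. At grid times before $\zeta$ we have $X\le a$. The Doob decomposition along the grid, together with \eqref{eq:tail}, yields
\[
\psi(x)\le\sum_{i\ge0}\hat P_{is}k_s(x)+\E[M_\zeta\psi(X_\zeta)]
\le\sum_{i\ge0}\hat P_{is}k_s(x)+\E[M_{\tau_a}\psi(X_{\tau_a})].
\]
By \eqref{eq:intertwine}, the integral of the sum over $x\in\xR$ is at most $w_s(a)/(1-e^{-\delta s})$. By Step 2, this tends to zero along a sequence $s\downarrow0$. This proves \eqref{eq:wait}.

\emph{Step 4.} Let $a\uparrow b$ within the non-empty open set $\{v<c\}$. If $b=\infty$, then \eqref{eq:wait} and \eqref{eq:tail} give $\psi=0$, that is, $v=v_\infty$.

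Let $b<\infty$. Write $\psi=(H-c)+(c-v)$ on the right side of \eqref{eq:wait} and use \eqref{eq:gain}. Since $\E M_{\tau_a}\le1$, we get
\[
0\le v_a-v\le\sup_{[a,\infty)}(c-v)\qquad\text{almost everywhere.}
\]
The supremum tends to zero as $a\uparrow b$. Also $V_a\to V_b$, by \eqref{eq:factor} and the continuity of $\gamma$. Passing to the limit in \eqref{eq:Vb} gives $v_b=v$ almost everywhere, and then everywhere by left-continuity.

In both cases $\tau_b$ is optimal, so \eqref{eq:S} holds by part (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:link}(iii)]
We have $\gamma_0(a)=a-\E\int e^{-\delta t}dD^{a,a}_t$, which is continuous by Lemma \ref{L:index}. For $a<a'$, let $Z=X^{a',a'}-X^{a,a}\ge0$. Apply It\^o's formula to $e^{-\delta t}Z_t$. The stochastic integrals are martingales by Lemma \ref{L:compare}(ii), so
\[
\gamma_0(a')-\gamma_0(a)\ge(\delta-\bar\mu)\E\int_0^\infty e^{-\delta t}Z_t\,dt>0.
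\]

Let $\Psi^0_a$ be the function $\Psi_a$ for the costs $(0,-1)$. By Lemma \ref{L:derivative}, it is a primitive of $\psi^0_a(x)=\E M^x_{\tau_a}\ge0$. The first passage above $a$ after time $t$ is not earlier than $\tau_a$, and $M$ is a supermartingale. Hence $\hat P_t\psi^0_a\le\psi^0_a$. It follows that $\Psi^0_a$ and $\Psi^0_a-P_t\Psi^0_a$ are non-decreasing.

By the convexity hypothesis, there is a positive measure $\nu$ on $[b,\infty)$ such that
\[
\gamma(y)-\gamma(y\wedge b)=\int\bigl(\gamma_0(y)-\gamma_0(y\wedge a)\bigr)\,\nu(da),\qquad y\in\xR.
\]
Tonelli's theorem gives $\Psi_b=\int\Psi^0_a\,\nu(da)$, so every $w^b_t$ is non-decreasing. Finally, $U_b$ is non-increasing as in Theorem \ref{T:barrier}(iii).
\end{proof}

\subsection{Convex costs and proof of Theorem \ref{T:convex}}

\begin{lmm}\label{L:OU}
The model \eqref{eq:OU} satisfies Assumption \ref{A:process}. If $|f|+|c|\le K\cosh(\theta\,\cdot)$, then Assumption \ref{A:costs}(ii) holds. If in addition $c$ is continuous, $f\in C^1$ and $|f'|\le K\cosh(\theta\,\cdot)$, then Assumption \ref{A:stop} holds.
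\end{lmm}

\begin{proof}
The first claim is clear. Let $\Lambda_0=\cosh(\theta\,\cdot)$. Then $\cL\Lambda_0\le\bar\phi\Lambda_0$, so $\E\Lambda_0(X^x_t)\le e^{\bar\phi t}\Lambda_0(x)$.

Given $b\in\xR$, add to $\Lambda_0$ a non-negative primitive of a suitable non-negative function in $C_c^\infty$. By Lemma \ref{L:test}, we obtain $\Phi\ge0$ such that $\Phi'\ge\varepsilon\Lambda_0$ on $[b,\infty)$ for some $\varepsilon>0$, and $(\delta-\cL)\Phi\ge(\delta-\bar\phi)\Lambda_0-K$ on $\xR$. It\^o's formula and localization give
\[
\E\Bigl[(\delta-\bar\phi)\int_0^\infty e^{-\delta t}\Lambda_0(X^{x,b}_t)\,dt
+\varepsilon\int e^{-\delta t}\Lambda_0(X^{x,b}_t)\circ dD^b_t\Bigr]\le\Phi(x)+K/\delta .
\]

Next, $X^x_t-e^{-\kappa t}x$ is an average of the increments $L_t-L_s$, $s\le t$. So $\sup_{t\le1}|X^x_t|\le|x|+\Xi$, where $\Xi$ is the oscillation of $L$ on $[0,1]$. Separating the small, the large positive and the large negative jumps shows that $\E e^{\theta\Xi}<\infty$. The Markov property now gives
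\[
\sum_{n\ge0}e^{-\delta n}\E\sup_{n\le t\le n+1}\Lambda_0(X^x_t)\le K\Lambda_0(x).
\]
Hence $\Lambda_0(S^x)$ and $\sup_te^{-\delta t}\Lambda_0(X^x_t)$ are integrable, and $e^{-\delta t}\Lambda_0(X^x_t)\to0$. Since $M_t=e^{-(\delta+\kappa)t}$ and $|X^x-X^y|\le|x-y|$, the continuity in Assumption \ref{A:stop} follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:convex}(i)]
Let $q=\delta+\kappa$, and let $c'\le0$ be the right derivative of $c$. By convexity, $|f'|+|c'|\le K\cosh(\theta\,\cdot)$ and Assumption \ref{A:costs}(i) holds. So all three assumptions hold. Consider the auxiliary control problem with costs $(f',c')$ and discount rate $q$. Its index is
\begin{equation}\label{eq:gamma1}
\gamma_1(a)=\E\int_0^\infty e^{-qt}f'(X^{a,a}_t)\,dt
-\E\int e^{-qt}|c'|(X^{a,a}_t)\circ dD^{a,a}_t-c(a).
\end{equation}

We first show that $\gamma_1$ is non-decreasing. Only the middle term needs an argument. The process $e^{\kappa t}(X^{a,a}_t-a)$ is the reflection below zero of
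\[
\xi^a_t=\int_0^te^{\kappa s}dL_s-a(e^{\kappa t}-1).
\]
Therefore $\int_0^te^{\kappa s}dD^{a,a}_s=\bar\xi^a_t:=\sup_{s\le t}\xi^a_s$.

For $a<a'$, the difference $k=\xi^a-\xi^{a'}$ is non-decreasing in time. Suppose that $\bar\xi^{a'}$ increases on $(s,t]$. Then $\bar\xi^a_t\ge\bar\xi^{a'}_t+k_s$, while $\bar\xi^a_s\le\bar\xi^{a'}_s+k_s$. Thus $dD^{a',a'}\le dD^{a,a}$ as measures. With barrier $a$, the continuous part is weighted by $|c'(a)|$, and a jump of size $d$ contributes $\int_0^d|c'(a+y)|\,dy$. Since $|c'|$ is non-increasing, the middle expectation in \eqref{eq:gamma1} is non-increasing in $a$.

Next, $\gamma_1$ takes both signs. We have $\gamma_1\le f'/q-c$, which is negative somewhere. For $a\ge0$, the representation above gives $X^{a,a}_t\ge X^{0,0}_t+ae^{-\kappa t}$. So the first term in \eqref{eq:gamma1} tends to $f'(\infty)/q$ as $a\to\infty$. The middle expectation is at most $K|c'(a)|$. Either this bound tends to zero, or it stays bounded and $c(a)\to-\infty$. In both cases $\gamma_1(\infty)=f'(\infty)/q-c(\infty)>0$.

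Choose $b\in\xR$ with $\gamma_1\le0$ on $(-\infty,b)$ and $\gamma_1\ge0$ on $(b,\infty)$. Let $S^x_q$ be the supremum of $X^x$ up to an independent exponential time of rate $q$. By the strong Markov property at $\tau_b$, the cost of $D^b$ in the auxiliary problem is $v_b(x)+\gamma_1(b)\p(S^x_q>b)$. Proposition \ref{P:factor}, for the barriers $b$ and $\infty$, therefore gives
\[
v_b(x)-c(x)=\E[\gamma_1(S^x_q);S^x_q\le b],\qquad
\psi_b(x)=\E[\gamma_1(S^x_q);S^x_q>b].
\]
As $S^x_q$ is strictly increasing in $x$, we have $\p(S^x_q=b)=0$ for all but countably many $x$. So $v_b\le c$ almost everywhere. By \eqref{eq:sup} with rate $q$, we have $\psi_b\ge0$ and $\hat P_t\psi_b\le\psi_b$. These are the inequalities \eqref{eq:three}. Thus \eqref{eq:S} holds and Theorem \ref{T:link}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:convex}(ii)]
For $L=\sigma W$ and $\delta=1$, Lemma \ref{L:OU} applies with small $\theta$. The control $D^{b,b}$ is continuous, and $\E\int e^{-t}dD^{b,b}_t=\E S^0=\sigma/\sqrt2=:s$. For $f(x)=\varepsilon x^{2p}+\lambda x$, the index is
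\[
\gamma^\lambda(b)=\varepsilon\E(b+I)^{2p}+\lambda(b+\E I)+s\,c(b)-C(b),
\]
where $-I$ is exponential with mean $s$.

If $sc-C$ were convex for all $s>0$, the limits $s\to\infty$ and $s\to0$ would show that $c$ is convex and non-increasing. So fix $s$ such that $sc-C$ is not convex. Take $p$ with $c(x)=o(|x|^{2p-1})$, and $\varepsilon>0$ so small that $\gamma^0$ is not convex. Then $f'-c$ takes both signs, and $\gamma^0$ grows superlinearly.

The convex envelope of $\gamma^0$ has an affine piece lying strictly below $\gamma^0$ between two contact points. Let $-\lambda_0$ be its slope. Let $b_1<b_2$ be the smallest and largest minimizers of $\gamma^{\lambda_0}$. Then $\gamma^{\lambda_0}$ is not constant on $[b_1,b_2]$. Since $S^{b_1}$ has a positive density on $(b_1,\infty)$,
\begin{equation}\label{eq:strict}
\E\gamma^{\lambda_0}(S^{b_1}\wedge b_2)>\gamma^{\lambda_0}(b_1).
\end{equation}

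For $\lambda<\lambda_0$, all minimizers of $\gamma^\lambda$ are at least $b_2$, and they converge to $b_2$ as $\lambda\uparrow\lambda_0$. Take $\lambda<\lambda_0$ close to $\lambda_0$. By \eqref{eq:strict} and \eqref{eq:factor}, every minimizer $b$ of $\gamma^\lambda$ satisfies $V_b(b_1)>V_{b_1}(b_1)$. By Theorem \ref{T:barrier}(ii), no finite barrier is optimal. The null control is not optimal either, since $\E\gamma^\lambda(S^x)>\gamma^\lambda(x)$ at a minimizer $x$.
\end{proof}

\section{Applications and examples}

\begin{xmpl}[L\'evy processes]\label{E:Levy}
Take $\kappa=0$ in \eqref{eq:OU}. Let $f$ and $c$ be continuous and $O(\cosh(\theta\,\cdot))$, with $f$ satisfying Assumption \ref{A:costs}(i). We have $X^{b,b}=b+X^{0,0}$, and by time reversal $X^{0,0}_{e_\delta}$ has the law of $I$. Hence
\[
\gamma(b)=\delta^{-1}\E f(b+I)+\int c(b+y)\,\pi_{0,0}(dy)-C(b),\qquad
\gamma_0(b)=b-\E S^0 .
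\]
No derivative of $f$ or $c$ is involved.

Suppose now that $f'$ and $r$ are continuous and $O(\cosh(\theta\,\cdot))$, and that $c=Rr$. The proofs in \cite{MMO} use these properties. Then
\[
\delta\gamma'=Q,
\]
with $Q$ as in \eqref{eq:Q}. Indeed, for $c\in C_c^\infty$ this follows by differentiating \eqref{eq:ito} with respect to $b$. In integrated form, it extends by truncation to smooth $c$ whose derivatives are $O(\cosh(\theta\,\cdot))$. It then extends to $c=Rr$ by mollification, which commutes with $R$ and with the formula for $\gamma$.

If $Q\le0$ on $(-\infty,x^*)$ and $Q\ge0$ on $(x^*,\infty)$, then $D^{x^*}$ is optimal by Theorem \ref{T:barrier}(iii). If $Q$ is also non-decreasing on $(x^*,\infty)$, then Theorem \ref{T:link} shows that $x^*$ is an optimal stopping threshold and that $V'=v$. In view of Remark \ref{R:filtration}, this recovers the solution of both problems given in \cite[Theorem 2]{MMO}. The assumptions made there on $f''$ and $r'$ for paths of unbounded variation are not needed for these conclusions.
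\end{xmpl}

\begin{xmpl}[An optimal barrier with $V'\ne v$]
Let $X^x=x+\sqrt2\,W$, $\delta=1$, $C=0$ and $f(x)=(x-\frac12)e^{-x^2}$. Then $-I$ is exponential with mean one, and
\[
\gamma(b)=\int_0^\infty f(b-y)e^{-y}dy=-\tfrac12e^{-b^2},\qquad Q(x)=xe^{-x^2}.
\]
By Theorem \ref{T:barrier}(iii), reflection at $0$ is optimal. So $V'=0$ on $(0,\infty)$.

However, $f'(x)=(1-x)(1+2x)e^{-x^2}$ is negative for $x>1$. Stopping on leaving a small interval around such an $x$ shows that $v(x)<0$. Here $Q$ meets every requirement of \cite{MMO} except monotonicity. That requirement can therefore be dropped for the optimality of the barrier, but not for the identity $V'=v$. In particular, \eqref{eq:S} is strictly stronger than \eqref{eq:B}.
\end{xmpl}

\begin{xmpl}[Pollution abatement with mean reversion]
In the abatement model of \cite{MMO}, the logarithm of the emission rate is a L\'evy process. Let it follow \eqref{eq:OU} instead, so that the effect of a shock fades at rate $\kappa$. Take
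\[
f(x)=Ae^{\alpha x},\qquad c(x)=\max\{c_0,Be^{-\beta x}\},
\]
with $A,B>0$, $c_0\ge0$ and $0<\alpha,\beta\le\theta$. The constant $c_0$ is a floor on the marginal cost of abatement. The model of \cite{MMO} is the case $\kappa=c_0=0$.

The function $f$ is convex, $c$ is convex and non-increasing, and $f'-(\delta+\kappa)c$ runs from $-\infty$ to $\infty$. So Theorem \ref{T:convex}(i) applies to every L\'evy process $L$ allowed in \eqref{eq:OU}. It is optimal to cap the emission rate at $e^b$, where $b$ is a point at which the non-decreasing function $\gamma_1$ in \eqref{eq:gamma1} changes sign. Each value of $\gamma_1$ is an expectation for a single reflected process, so $b$ can be located by bisection.
\end{xmpl}

\end{document}
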